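\documentclass[11pt, letterpaper, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Bsrpt}{B_x^{\mathrm{SRPT}}}
\newcommand{\Binf}{B_x^{\infty}}
\newcommand{\Bsep}{B_x^{\mathrm{Sep}}}
\newcommand{\Brec}{B_x^{\mathrm{Rec}}}

\title{Sharper Lower Bounds on M/G/$k$ Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal mean response time of the preemptive M/G/$k$ queue with known job sizes is unknown. Wang and Grosof bound it from below by bounding the mean relevant work at each size threshold and integrating over thresholds.

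We prove a lower bound that is strictly larger than their strongest one for every $k\ge2$, every job size distribution and every load $\rho<1$. The proof represents the least work that $k$ servers can hold by a fluid queue, and shows that adding a job to this queue costs least when the queue is empty. An explicit relaxation of our bound already contains the inequality that Wang and Grosof obtain for $k\ge3$ only under a conjecture.

In three cases we show that our bound equals, at every threshold, the infimum of the mean relevant work over stable policies: when $\rho<1/k$; when sizes are deterministic; and when $k=2$, sizes are exponential or hyperexponential, and $\rho\le0.88$. In these cases no threshold-by-threshold argument can do better. For two servers we compute the bound from a one-dimensional linear integral equation.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

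A scheduler that knows job sizes and may preempt can greatly reduce the mean response time $\E[T]$. With one server the best it can do is known: Shortest Remaining Processing Time (SRPT) is optimal \cite{Schrage}, and its mean response time has an exact formula \cite{SchrageMiller}.

With $k$ servers the picture is incomplete. Under a mild condition on the size distribution, SRPT-$k$ is asymptotically optimal in heavy traffic \cite{GSH}. At any fixed load, however, another policy beats it \cite{SEK}. To know how much room is left, one needs lower bounds that hold for all policies.

Wang and Grosof \cite{WG} gave the first such bounds aimed at moderate load. They use the WINE identity \cite{SGH}, which writes $\E[T]$ as an integral over thresholds $x$ of the mean \emph{relevant work}, the work in jobs of remaining size below $x$. At each threshold they take the largest of four lower bounds on the relevant work. The result is their \emph{ISQ-Recycling bound}. This leads to the question we study:
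\begin{quote}
\textit{How small can a $k$-server policy actually make the mean relevant work at a given threshold?}
\end{quote}

\subsection{Challenges in bounding relevant work}

There are two difficulties. The first is that $k$ servers lose capacity whenever fewer than $k$ jobs are present. The Increasing Speed Queue (ISQ-$k$) of \cite{WG} accounts for this loss while a busy period builds up. It does not slow down again until it empties, so it misses the loss as the busy period winds down.

The second is \emph{recycling}. A large job becomes relevant when its remaining size falls below $x$, and the policy chooses when this happens. A lower bound must allow for the most favorable choice. In \cite{WG} each recycling is credited with a jump of at most $x^2$ in a quadratic test function, which is what a single fast server would give. The credit does not reflect the fact that the recycled job can use only one server.

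\subsection{Our contributions}

We handle the first difficulty with the \emph{Fluid Buffer Queue} (FBQ-$k$), an infinite-server queue that feeds a fluid buffer. On every sample path, its work is exactly the least work that $k$ servers can hold.

We handle the second by supermodularity. The extra work that a job causes in the FBQ-$k$ can only grow when other jobs are added. Each recycling therefore costs at least as much as a recycling into an empty system. This gives the following results, for any $k\ge2$, any size distribution and any load $\rho<1$ unless stated otherwise.
\begin{itemize}
\item A single formula, the \emph{FBQ bound}, lower bounds $\E[T]$ under every policy (Theorem~\ref{thm:main}).
\item The FBQ bound is strictly larger than the ISQ-Recycling bound. It has an explicit relaxation that uses only constants already computed in \cite{WG} (Theorem~\ref{thm:compare}).
\item For $k=2$, the bound at each threshold is given by a linear integral equation whose series solution converges geometrically (Theorem~\ref{thm:two}).
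\item At any threshold where large jobs are rare enough to be recycled one per busy period, our bound is the exact infimum of the mean relevant work (Theorem~\ref{thm:tight}).
\end{itemize}

\subsection{Improvement upon prior results}

Conjecture 10.7 of \cite{WG} would put the ISQ-Recycling bound for $k\ge3$ in the same form as for $k=2$. We prove the resulting inequality unconditionally, with an additional nonnegative term. We do not need, or decide, the conjecture itself.

The running example of \cite{WG} is the M/M/2 queue. There our bound is exact at every threshold for all $\rho\le0.88$, so it is the strongest bound that their framework can give at those loads. Different thresholds call for different policies, so this does not identify the optimal $\E[T]$.

For the M/D/2 queue everything is in closed form. At loads $0.2$, $0.4$, $0.6$ and $0.8$, the FBQ bound removes between $52\%$ and $81\%$ of the gap that the ISQ-Recycling bound leaves below SRPT-2.

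\subsection{Outline of paper}
\begin{itemize}
\item Sections \ref{sec:prior}--\ref{sec:main}: prior work, the model, and the main results.
\item Section \ref{sec:wine}: the facts we take from earlier papers.
\item Section \ref{sec:fbq}: sample path properties of the FBQ-$k$.
\item Sections \ref{sec:mgk} and \ref{sec:compare}: the lower bound, and its comparison with \cite{WG}.
\item Sections \ref{sec:two} and \ref{sec:tight}: the two-server formula, and tightness.
\item Section \ref{sec:num}: numerical values.
\end{itemize}

\section{Prior Work}\label{sec:prior}

\subsection{Lower bounds for the M/G/$k$}
The two classical lower bounds are the mean service time and the mean response time of SRPT on one pooled server. The pooled bound underlies heavy-traffic optimality proofs \cite{GSH,SGH}, including recent work on the generalized switch \cite{XSRG}. Moderate load was posed as an open problem in \cite{Open}. The closest work to ours, and the strongest general bound that we know of in the literature, is \cite{WG}; see also the preliminary report \cite{GW}. We take two ideas from it: bounding each threshold of WINE separately, and treating recyclings as an arrival stream controlled by the policy.

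\subsection{Deterministic preemptive scheduling}
Our sample path tools are versions of classical facts. Formula \eqref{eq:cut} below is a minimum cut in Horn's flow formulation of preemptive scheduling \cite{Horn}. The policy that attains it applies McNaughton's wrap-around rule \cite{McN} after each arrival, as in the online algorithm of Hong and Leung \cite{HL}. Supermodularity reflects the polymatroid structure of such problems \cite{FG}. We prove the versions we need. Our contribution is their use in steady state with controlled recycling.

\subsection{Fluid queues and work decomposition}
The buffer of the FBQ-$k$ is a fluid queue with M/G/$\infty$ input. This model has a long history \cite{Cohen}, and its tail behavior is well studied \cite{RS}. Our two-server analysis combines a work decomposition in the style of Boxma and Groenendijk \cite{BG} with a formula of Tak\'acs \cite{Takacs}.

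\section{Model}\label{sec:model}

\subsection{Queueing model and notation}
There are $k\ge2$ servers, each of speed $1/k$. Jobs arrive in a Poisson process of rate $\lambda>0$, with i.i.d.\ sizes distributed as $S>0$. The load is $\rho=\lambda\E[S]<1$. We do not assume that $S$ has a density. A job uses at most one server at a time, and preemption is free.

A policy knows the sizes of the jobs present and may idle or randomize, but it cannot see the future. Formally, the arrivals and remaining sizes are adapted to a right-continuous filtration $(\mathcal F_t)$, and the arrivals after $t$ are independent of $\mathcal F_t$.

Let $N(t)$ be the number of jobs present. Let $W_x(t)$ be the total remaining size of the jobs whose remaining size is strictly below $x$. We start the system empty and set
\[
\E[T]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E[N(u)]\,du,\qquad
\E[W_x]=\liminf_{t\to\infty}\frac1t\int_0^t\E[W_x(u)]\,du .
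\]
Our lower bounds also hold for the usual means of a system in steady state. To see this, count only the jobs that arrive after time $0$, treat service given to older jobs as idling, and use Little's law.

Call a policy \emph{stable} if $\E[N(t)]/t\to0$. Since $\E[N(u)]\ge\E[N(t)]-\lambda(t-u)$ for $u\le t$, we have $\int_0^t\E[N(u)]\,du\ge\E[N(t)]^2/(2\lambda)$. So every policy with $\E[T]<\infty$ is stable.

Given a threshold $x>0$, a job is \emph{small} if its original size is below $x$, and \emph{large} otherwise. Write
\begin{gather*}
\lambda_x=\lambda\P(S<x),\qquad \nu_x=\lambda-\lambda_x,\qquad S_x\sim[S\mid S<x],\\
\rho_x=\lambda_x\E[S_x],\qquad \rho_{\bar x}=\rho_x+\nu_xx,\qquad
P_x=\frac{\lambda_x\E[S_x^2]}{2(1-\rho_x)} .
\end{gather*}
Terms with a factor $\lambda_x$ are zero when $\lambda_x=0$. Let $V$ be the stationary work of a speed-one M/G/1 queue fed by the small jobs. Thus $\E[V]=P_x$ and $\P(V=0)=1-\rho_x$.

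\subsection{Fluid buffer queue}\label{sec:fbqdef}
Let $\cJ$ be a collection of jobs $(a_j,s_j)$, with arrival times $a_j\ge0$ and sizes $s_j$, and with finitely many arrivals in any bounded interval. In the FBQ-$k$, job $j$ is \emph{active} during $[a_j,a_j+ks_j)$. While active, it pours its work into a common buffer at rate $1/k$. The buffer drains at rate at most one.

The amount that job $j$ has not yet poured is
\[
r_j(t)=\bigl(s_j-(t-a_j)^+/k\bigr)^+ .
\]
Let $n(t)$ be the number of active jobs and let $A(t)=\sum_{a_j\le t}s_j$. Define
\[
X(t)=t-\frac1k\int_0^tn(u)\,du,\qquad U(t)=\max_{0\le u\le t}X(u),\qquad Q(t)=U(t)-X(t).
\]
Then $Q$ is the buffer content and $U$ is the cumulative unused capacity. The \emph{work} in the FBQ-$k$ is
\begin{equation}\label{eq:Z}
Z(t)=Q(t)+\sum_{a_j\le t}r_j(t)=A(t)-t+U(t).
\end{equation}
We write $Z_\cJ$ and $Q_\cJ$ to show the input. Expanding $U(t)$ gives
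\begin{equation}\label{eq:cut}
Z_\cJ(t)=\max_{0\le u\le t}\Bigl\{\sum_{j\in\cJ:\,a_j\le t}r_j(u)-(t-u)\Bigr\}.
\end{equation}
The \emph{speed} at which $Z$ falls between arrivals is $1$ if $Q>0$, and $\min\{n/k,1\}$ if $Q=0$. In particular, the speed is at least $1/k$ when $Z>0$. If all sizes are at most $x$, the speed is $1$ when $Z>(k-1)x$.

\subsection{The cost of one job}
Define
\begin{equation}\label{eq:D}
D(t)=\max_{0\le u\le t}X(u)-\max_{0\le u\le t}\bigl(X(u)-u/k\bigr).
\end{equation}
This is the unused capacity with $k$ servers minus the unused capacity with $k-1$ servers. It satisfies $0\le D(t)\le\min\{t/k,U(t)\}$. Let $D_x$ be this process when the input is the Poisson stream $\cS$ of small jobs, and put
\begin{equation}\label{eq:H}
H_x(s)=\int_0^\infty\E\bigl[(s-D_x(t))^+\bigr]\,dt .
\end{equation}
No scheduling policy enters this definition. Lemma~\ref{lem:marginal} shows that $H_x(s)$ is the expected area added under the work curve by a job of size $s$ that arrives to an empty system.

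Finally, let $b_x$ be the mean time until the FBQ-$k$ empties, when it starts with one job of size $x$ and is fed by $\cS$.

\section{Main Results}\label{sec:main}

Throughout, $k\ge2$ and $\rho<1$, and the size distribution is arbitrary unless specified.

\begin{theorem}\label{thm:main}
For every $x>0$, every stable M/G/$k$ policy satisfies
\begin{equation}\label{eq:L}
\E[W_x]\ \ge\ L_x:=\lambda\,\E\bigl[H_x(\min\{S,x\})\bigr]=\lambda_x\E[H_x(S_x)]+\nu_xH_x(x).
\end{equation}
Every M/G/$k$ policy satisfies the FBQ bound
\begin{equation}\label{eq:main}
\E[T]\ \ge\ \frac1\lambda\int_0^\infty\frac{L_x}{x^2}\,dx .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:mgk}. The ISQ-Recycling bound has the form \eqref{eq:main}, with $L_x$ replaced by the largest of four terms $\Binf$, $\Bsep$, $\Bsrpt$ and $\Brec$. Section~\ref{sec:wine} recalls these terms and the explicit ISQ constant $\gamma_x\ge0$.

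\begin{theorem}\label{thm:compare}
If $\lambda_x>0$, then
\begin{align}
L_x&>\Binf+\frac{\rho_{\bar x}}{\rho_x}\bigl(\Bsep-\Binf\bigr)^+\ \ge\ \max\{\Binf,\Bsep\},\label{eq:cmp1}\\
L_x&>\Bsrpt+\gamma_x\,\frac{1-\rho_{\bar x}+\nu_x/\lambda_x}{1-\rho_x}\ \ge\ \max\{\Bsrpt,\Brec\}.\label{eq:cmp2}
\end{align}
If $\lambda_x=0$, then $L_x$ equals the largest of the four terms. The FBQ bound is finite and strictly larger than the ISQ-Recycling bound.
\end{theorem}

The middle expressions in \eqref{eq:cmp1} and \eqref{eq:cmp2} form the explicit relaxation of our bound. Deleting $\nu_x/\lambda_x$ from \eqref{eq:cmp2} leaves the value that $\Brec$ would have under Conjecture 10.7 of \cite{WG}.

For two servers we can compute $L_x$ itself. Let $A(t)$ be the work brought by small jobs in $[0,t]$, independent of $V$. For a bounded Borel function $F$ on $[0,x]$, extended by zero to negative arguments, define
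\[
(\cK F)(y)=\frac{\lambda}{1-\rho_x}\int_0^{x-y}\P(a+y<S<x)\,
\E\Bigl[\Bigl(1-\frac{A(2a)}a\Bigr)F\bigl(a-A(2a)-V\bigr)\Bigr]da .
\]

\begin{theorem}\label{thm:two}
Let $k=2$. In the supremum norm, $\|\cK\|\le\rho_x<1$. Hence the equation
\begin{equation}\label{eq:fred}
F(y)+(\cK F)(y)=1-\frac{\nu_x}{1-\rho_x}\int_0^{x-y}\Bigl(1+\E\Bigl[\Bigl(1-\frac{A(2a)}a\Bigr)^{\!+}\Bigr]\Bigr)da,
\qquad 0\le y\le x,
\end{equation}
has a unique bounded solution, obtained by applying $\sum_{i\ge0}(-\cK)^i$ to the right side. For this solution,
\[
L_x=P_x+\int_0^x\bigl(1-F(y)\bigr)\,dy .
\]
\end{theorem}

The proof is in Section~\ref{sec:two}. Our last result, proved in Section~\ref{sec:tight}, says when \eqref{eq:L} cannot be improved.

\begin{theorem}\label{thm:tight}
If $\nu_xb_x<1$, then
\begin{equation}\label{eq:tight}
\inf_{\text{stable policies}}\E[W_x]=L_x .
\end{equation}
The condition holds if $k\rho_{\bar x}<1$, and also if $k=2$ and $\rho_x+2\nu_xx<1$. Equality \eqref{eq:tight} holds at every threshold in each of these cases:
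\begin{enumerate}
\item[(a)] $\rho<1/k$;
\item[(b)] $S$ is deterministic;
\item[(c)] $k=2$, $S$ is exponential or a mixture of exponentials, and $\rho<1/(1+e^{-2})\approx0.8808$.
\end{enumerate}
\end{theorem}

\subsection{Proof outline}
The relevant work is the work of a $k$-server system fed by small jobs and recycled jobs, so it is at least the FBQ-$k$ work for that input. We build this input by adding jobs in reverse order of arrival. By supermodularity, each job adds at least what it would add if only the later small jobs were present. Those jobs are independent of the past, so the expected added area is at least $H_x$ of the job's size. This proves Theorem~\ref{thm:main}.

Nothing is lost in this argument if jobs are recycled only into an empty system. That observation drives Theorems~\ref{thm:two} and~\ref{thm:tight}. Theorem~\ref{thm:compare} follows from two shape properties of $H_x$, each of which bounds $H_x(x)$ in terms of $\E[H_x(S_x)]$.

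\section{WINE and Existing Lower Bounds}\label{sec:wine}

A job of remaining size $w$ contributes $\int_w^\infty wx^{-2}\,dx=1$ to $\int_0^\infty W_x(t)x^{-2}\,dx$. The latter integral therefore equals $N(t)$. This is the WINE identity \cite{SGH}. Averaging over time and applying Fatou's lemma gives
\begin{equation}\label{eq:wine}
\E[T]\ge\frac1\lambda\int_0^\infty\frac{\E[W_x]}{x^2}\,dx .
\end{equation}

The ISQ-$k$ is a single-server queue that runs at speed $\min\{i/k,1\}$, where $i$ is the number of arrivals so far in its current busy period. We use the following fact.

\begin{proposition}[{\cite[Proposition 6.1]{WG}}]\label{prop:isq}
For any arrival sequence and at any time, the work in the ISQ-$k$ is at most the work under any $k$-server schedule.
\end{proposition}

Define $\gamma_x$ so that the ISQ-$k$ fed by the small jobs has mean work $P_x+\gamma_x$. Its speed is at most one, so $\gamma_x\ge0$. By \cite[Proposition 10.3]{WG},
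\[
\gamma_x=\frac{\lambda_x\E[v_1(S_x)]}{2+2\lambda_x\E[u_1(S_x)]}.
\]
Here $u_k=v_k=0$, and for $1\le q<k$ the functions $u_q,v_q$ vanish at zero and solve
\begin{align*}
\tfrac qk\,u_q'(w)+\lambda_xu_q(w)&=1-\tfrac qk+\lambda_x\E[u_{q+1}(w+S_x)],\\
\tfrac qk\,v_q'(w)+\lambda_xv_q(w)&=2w\bigl(1-\tfrac qk\bigr)+\lambda_x\E[v_{q+1}(w+S_x)].
\end{align*}
The four terms in Theorems 4.1 and 4.2 of \cite{WG} are
\begin{align*}
\Binf&=\frac{k\lambda_x\E[S_x^2]}2+\frac{k\nu_xx^2}2,&
\Bsep&=P_x+\gamma_x+\frac{k\nu_xx^2}2,\\
\Bsrpt&=P_x+\frac{\nu_xx^2}{2(1-\rho_x)},&
\Brec&=P_x+\gamma_x\frac{1-\rho_{\bar x}}{1-\rho_x}+\frac{\nu_xJ_x}{2(1-\rho_x)} .
\end{align*}
For $k=2$, $J_x=x^2$. For $k\ge3$, $J_x$ is the minimum of $x^2$ and certain jumps of a test function, and the conjecture is that $J_x=x^2$. We use only $J_x\le x^2$.

\section{Fluid Buffer Queue}\label{sec:fbq}

We first show that the FBQ-$k$ describes the least achievable work exactly.

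\begin{proposition}\label{prop:work}
For any input $\cJ$, every $k$-server schedule has work $W(t)\ge Z_\cJ(t)$ for all $t$. An online policy, the \emph{wrap-around policy}, has $W(t)=Z_\cJ(t)$ for all $t$.
\end{proposition}

\begin{proof}
By time $u\le t$, job $j$ has received at most $s_j-r_j(u)$ service. At most $t-u$ work is done in $(u,t]$. The inequality now follows from \eqref{eq:cut}.

The wrap-around policy makes a new plan at each arrival. Let $w_i$ be the remaining sizes, and let $C\ge0$ be the largest number with $\sum_i\min\{w_i,C\}\ge kC$. Call job $i$ \emph{solo} if $w_i>C$. By maximality, $\sum_i\min\{w_i,C\}=kC$ and the number $p$ of solo jobs is less than $k$. Give each solo job its own server.

The other jobs have sizes at most $C$ and total size $(k-p)C$. Lay them end to end, cut the line into $k-p$ pieces of length $C$, and give one piece to each remaining server. No job runs on two servers at once, because no job is longer than $C$. Under this plan all servers are busy for $kC$ time units, after which only solo jobs remain.

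We claim that a job that is not solo never becomes solo. Suppose the next arrival comes after time $k\delta$. If $\delta\ge C$, the job has left. Otherwise, just before that arrival, the jobs that are not solo have sizes at most $C-\delta$, and $\sum_i\min\{w_i,C-\delta\}=k(C-\delta)$. So the new value of $C$ is at least $C-\delta$, which proves the claim.

Thus every solo job has been served without interruption since it arrived. If a server is idle at time $t$, all jobs present are solo, so $W(t)\le\sum_{a_j\le t}r_j(t)\le Z(t)$. Hence $W$ falls at rate one whenever $W>Z$. The function $W-Z$ is Lipschitz, starts at zero, and does not increase where it is positive. Therefore $W\le Z$.
\end{proof}

\begin{lemma}\label{lem:super}
Let $\cI\subseteq\cJ$, and let $j$ be a job not in $\cJ$.
\begin{enumerate}
\item[(a)] $Z_\cI\le Z_\cJ$.
\item[(b)] If $Z_\cJ(e-)=0$, then from time $e$ on, $Z_\cJ$ is the work of an FBQ-$k$ started empty at $e$ and fed by the jobs with $a_i\ge e$.
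\item[(c)] $Z_{\cJ+j}-Z_\cJ\ge Z_{\cI+j}-Z_\cI$ at all times. The same holds with $Q$ in place of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from \eqref{eq:cut}. In (b) we have $U(e)=X(e)$, so for $t\ge e$ the maximum in \eqref{eq:cut} can be restricted to $u\ge e$. There the earlier jobs have $r_i(u)=0$.

For (c), fix $t$. Let $\phi(u)$ be the expression maximized in \eqref{eq:cut} for $\cI$. Let $g_1(u)$ and $g_2(u)$ be the terms added by $\cJ\setminus\cI$ and by $j$. Both are nonincreasing. Let $t_i$ maximize $\phi+g_i$. Then
\begin{align*}
Z_{\cJ+j}(t)+Z_\cI(t)&\ge(\phi+g_1+g_2)(\min\{t_1,t_2\})+\phi(\max\{t_1,t_2\})\\
&\ge(\phi+g_1)(t_1)+(\phi+g_2)(t_2)=Z_\cJ(t)+Z_{\cI+j}(t).
\end{align*}
By \eqref{eq:Z}, $Z-Q$ is a sum of one term per job, so the inequality passes to $Q$.
\end{proof}

\begin{lemma}\label{lem:marginal}
Adding a job $(0,s)$ to an input increases $Z(t)$ by $(s-D(t))^+$, where $D$ is computed from the original input. Moreover,
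\[
\frac{ks^2}2\le H_x(s)\le\frac{ks^2}{1-\rho_x}.
\]
\end{lemma}

\begin{proof}
Let $M(t)=\max_{u\le t}(X(u)-u/k)$, so that $D=U-M$. By \eqref{eq:cut}, the new work is
\[
A(t)-t+\max_{u\le t}\bigl\{X(u)+(s-u/k)^+\bigr\}=A(t)-t+\max\{U(t),\,s+M(t)\}.
\]
Subtracting \eqref{eq:Z} proves the first statement. The lower bound on $H_x$ follows from $D(t)\le t/k$.

For the upper bound, suppose $U(t)\ge ks$. If $u\le ks$, then $X(u)-u/k\le u-u/k\le ks-s\le U(t)-s$. If $ks<u\le t$, then again $X(u)-u/k\le U(t)-s$. So $D(t)\ge s$. Now take the input $\cS$ and define
\begin{equation}\label{eq:theta}
\theta(w)=\inf\{t:t-A(t)>w\},\qquad\text{so that}\qquad\E[\theta(w)]=\frac w{1-\rho_x}.
\end{equation}
Since $X(t)\ge t-A(t)$, we get $D_x(t)\ge s$ for $t\ge\theta(ks)$. Hence $H_x(s)\le s\,\E[\theta(ks)]$.
\end{proof}

\section{Bounding Mean Relevant Work in the M/G/$k$}\label{sec:mgk}

\subsection{Proof of Theorem~\ref{thm:main}}

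\begin{proof}
Fix $x$ and a stable policy. The \emph{recycling time} of a large job is the infimum of the times at which its remaining size is below $x$. This is a stopping time. Let $\cJ$ consist of the small jobs, together with one job of size $x$ at each finite recycling time. Except at those instants, $W_x$ is the work of a $k$-server schedule for $\cJ$. By Proposition~\ref{prop:work}, $W_x(t)\ge Z_\cJ(t)$ for almost every $t$.

Number the jobs of $\cJ$ in order of arrival, breaking ties arbitrarily. Let $\cJ_j$ be the jobs numbered after $j$. Let $\cS_j\subseteq\cJ_j$ be the small jobs that arrive strictly after $a_j$. Telescoping and Lemma~\ref{lem:super}(c) give
\begin{equation}\label{eq:tele}
Z_\cJ(t)=\sum_{a_j\le t}\bigl(Z_{\cJ_j+j}(t)-Z_{\cJ_j}(t)\bigr)
\ge\sum_{a_j\le t}\bigl(Z_{\cS_j+j}(t)-Z_{\cS_j}(t)\bigr).
\end{equation}
By Lemmas~\ref{lem:super}(b) and~\ref{lem:marginal}, the $j$th term on the right is $(s_j-D^{(j)}(t-a_j))^+$, where $D^{(j)}$ is computed from $\cS_j$ with the time origin moved to $a_j$. By the strong Markov property of the arrivals, $D^{(j)}$ has the law of $D_x$ and is independent of $\mathcal F_{a_j}$.

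Let $R(t)$ count the recyclings up to time $t$. Fix $h>0$, and let $H_x^h$ be the integral \eqref{eq:H} restricted to $[0,h]$. Integrate \eqref{eq:tele}, keeping only the jobs with $a_j\le t-h$ and the first $h$ time units of each. This gives
\begin{equation}\label{eq:trunc}
\int_0^t\E[Z_\cJ(u)]\,du\ge\lambda_x(t-h)\,\E[H_x^h(S_x)]+\E[R(t-h)]\,H_x^h(x).
\end{equation}
The number of large arrivals by time $t$ lies between $R(t)$ and $R(t)+N(t)$. By stability, $\E[R(t)]/t\to\nu_x$. Divide \eqref{eq:trunc} by $t$, let $t\to\infty$, and then let $h\to\infty$. This proves \eqref{eq:L}.

For a stable policy, \eqref{eq:main} follows from \eqref{eq:wine}. Any other policy has $\E[T]=\infty$.
\end{proof}

\subsection{Recycling into an empty system}
We next construct inputs for which \eqref{eq:tele} is an equality.

\begin{lemma}\label{lem:insert}
We have $b_x<\infty$. For each $\alpha\in[0,1/b_x]$, one can insert jobs of size $x$ into the FBQ-$k$ fed by $\cS$, online, at long-run rate $\alpha$, and only when it is empty. The resulting \emph{$\alpha$-system} is regenerative with finite mean cycle length. Its mean work is
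\[
\lambda_x\E[H_x(S_x)]+\alpha H_x(x).
\]
For $\alpha=1/b_x$, it spends no time empty.
\end{lemma}

\begin{proof}
From a state with $Z\le(k-1)x$, the system empties within time $k(k-1)x$ unless a job arrives. An arrival raises $Z$ to at most $kx$. Above $(k-1)x$ the speed is one, so $Z$ is again at most $(k-1)x$ after mean time at most $x/(1-\rho_x)$. The number of attempts needed to empty is dominated by a geometric variable. So busy periods have finite mean.

Whenever the system becomes empty, insert a job after an exponential time of rate $\eta$, unless a small job arrives first. Let $b'$ be the mean length of a busy period started by a small job. By renewal reward, the insertion rate is $\eta/(1+\lambda_xb'+\eta b_x)$. This takes every value in $[0,1/b_x)$. Inserting immediately gives the rate $1/b_x$.

Let $\cJ$ be the resulting input, and let job $j$ belong to a busy period that ends at time $e$. The inputs $\cJ_j$ and $\cS_j$ agree before $e$, so the $j$th terms of the two sums in \eqref{eq:tele} agree before $e$. All four systems in these terms are empty at $e-$, by Lemma~\ref{lem:super}(a). By Lemma~\ref{lem:super}(b), both terms vanish from $e$ on.

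Thus \eqref{eq:tele} is an equality. With $R$ now counting insertions, it gives
\[
\int_0^t\E[Z_\cJ(u)]\,du\le\lambda_xt\,\E[H_x(S_x)]+\E[R(t)]H_x(x).
\]
Together with \eqref{eq:trunc} and $\E[R(t)]/t\to\alpha$, this identifies the mean work.
\end{proof}

\section{Comparison with the ISQ Bounds}\label{sec:compare}

Fix $x$ with $\lambda_x>0$, and feed the FBQ-$k$ with $\cS$. Define $c_x$ so that its mean work is $P_x+c_x$. By Lemma~\ref{lem:insert} with $\alpha=0$,
\begin{equation}\label{eq:c}
\lambda_x\E[H_x(S_x)]=P_x+c_x .
\end{equation}

\begin{lemma}\label{lem:strict}
$c_x>\gamma_x$.
\end{lemma}

\begin{proof}
By Propositions~\ref{prop:isq} and~\ref{prop:work}, the ISQ-$k$ work is at most $Z$ at all times. So both systems regenerate when $Z$ reaches zero. With positive probability a cycle has exactly two jobs, whose active periods overlap and end at different times. The two works then agree until the first active period ends. After that, $Z$ falls at rate $1/k$ and the ISQ-$k$ work falls at rate $2/k$. Renewal reward gives the strict inequality.
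\end{proof}

\subsection{Two shape properties}

\begin{lemma}\label{lem:convex}
The function $G(s)=H_x(s)-ks^2/2$ is convex, with $G(0)=0$ and $G(s)>0$ for $s>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:marginal} and \eqref{eq:Z},
\[
G(s)=\E\int_0^\infty\bigl(Q_{\cS+(0,s)}(t)-Q_\cS(t)\bigr)\,dt .
\]
The buffer depends on the input only through $n(\cdot)$. It is therefore unchanged when a job $(0,s+\delta)$ is split into $(0,s)$ and $(ks,\delta)$. So $G(s+\delta)-G(s)$ is the expected buffer area that the job $(ks,\delta)$ adds to $\cS+(0,s)$.

Likewise, for $\epsilon>0$, the increment $G(s+\epsilon+\delta)-G(s+\epsilon)$ is the expected area that $(k\epsilon+ks,\delta)$ adds to $\cS+(0,\epsilon)+(k\epsilon,s)$. Remove all jobs that arrive before time $k\epsilon$. By Lemma~\ref{lem:super}(c), the added area does not increase. After a time shift, what remains has the law of the previous configuration. Hence the increments of $G$ are nondecreasing. Also $G$ is continuous, by \eqref{eq:H} and dominated convergence. So $G$ is convex.

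With positive probability, $n\ge k$ throughout some interval $(t_1,t_2)\subset(0,ks)$. There $X$ does not increase, so $U(t)$ is attained by time $t_1$, and $D_x(t)\le t_1/k<t/k$. The inequality $(s-D_x(t))^+\ge(s-t/k)^+$ is then strict on that interval. Hence $G(s)>0$.
\end{proof}

The second property supplies the factor $1/(1-\rho_x)$ that matters at high load.

\begin{lemma}\label{lem:mono}
The function $\Phi(s)=(1-\rho_x)H_x(s)-s^2/2+c_xs$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $\sigma(v)=\inf\{t:X(t)>v\}$ and $f(v)=\E[Z(\sigma(v))]$. At time $\sigma(v)$ we have $X=U=v$ and $n\le k-1$, so $Z(\sigma(v))\le(k-1)x$. Also $\sigma(v)\le\theta(v)$, so $\sigma(v)$ has finite mean. By \eqref{eq:Z} and Wald's identity,
\begin{equation}\label{eq:f}
f(v)=v-(1-\rho_x)\E[\sigma(v)].
\end{equation}
We show that $f\le c_x$, by showing that $f$ is nondecreasing and has long-run average $c_x$.

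\emph{Monotonicity.} Let $\hat X$ be computed from the jobs arriving after $\theta(w)$, with the time origin moved to $\theta(w)$. The earlier jobs pour at most $A(\theta(w))=\theta(w)-w$ in total. Hence $X(\theta(w)+t)\ge w+\hat X(t)$ for all $t\ge0$. Since $\hat X$ has the law of $X$,
\[
\E[\sigma(v+w)]\le\frac w{1-\rho_x}+\E[\sigma(v)].
\]
By \eqref{eq:f}, this says that $f(v+w)\ge f(v)$.

\emph{Long-run average.} From \eqref{eq:Z},
\[
Z(t)^2=\sum_{a_j\le t}\bigl(2Z(a_j-)s_j+s_j^2\bigr)-2\int_0^tZ\,du+2\int_0^tZ\,dU .
\]
The speed is one above $(k-1)x$, so $Z$ exceeds the work of the speed-one queue with the same input by at most $(k-1)x$. Sizes are bounded, so $\E[V^2]<\infty$, and $\E[Z(t)^2]$ is bounded in $t$. Taking expectations and dividing by $t$ gives
\[
\frac1t\,\E\int_0^tZ\,dU\ \longrightarrow\ (1-\rho_x)(P_x+c_x)-\frac{\lambda_x\E[S_x^2]}2=(1-\rho_x)c_x .
\]
Now $\int_0^tZ\,dU=\int_0^{U(t)}Z(\sigma(v))\,dv$. The last integrand is bounded, and $U(t)/t\to1-\rho_x$ in $L^1$ by \eqref{eq:Z}. Therefore $w^{-1}\int_0^wf(v)\,dv\to c_x$ as $w\to\infty$. It follows that $f\le c_x$.

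\emph{Conclusion.} For $t\le\sigma(v)$ we have $D_x(t)\le U(t)\le v$. So for $s<s'$,
\[
H_x(s')-H_x(s)=\int_s^{s'}\!\!\int_0^\infty\P(D_x(t)\le v)\,dt\,dv
\ge\int_s^{s'}\E[\sigma(v)]\,dv\ge\int_s^{s'}\frac{v-c_x}{1-\rho_x}\,dv .
\]
This is the inequality $\Phi(s')\ge\Phi(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

\begin{proof}
Suppose $\lambda_x>0$, and put $g=\lambda_x\E[G(S_x)]$. Lemma~\ref{lem:convex} gives $g>0$. By \eqref{eq:c} and Lemma~\ref{lem:strict},
\[
g=P_x+c_x-\frac{k\lambda_x\E[S_x^2]}2>\Bsep-\Binf .
\]
Convexity gives $G(S_x)\le S_xG(x)/x$, so $G(x)\ge xg/\rho_x$. Therefore
\[
L_x=\Binf+g+\nu_xG(x)\ge\Binf+\frac{\rho_{\bar x}}{\rho_x}\,g .
\]
This proves \eqref{eq:cmp1}, since $\rho_{\bar x}\ge\rho_x$.

Next, \eqref{eq:c} gives
\[
\lambda_x\E[\Phi(S_x)]=(1-\rho_x)(P_x+c_x)-\frac{\lambda_x\E[S_x^2]}2+\rho_xc_x=c_x .
\]
By Lemma~\ref{lem:mono}, $\Phi(x)\ge c_x/\lambda_x$. Hence
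\[
L_x=P_x+c_x+\nu_x\,\frac{x^2/2-c_xx+\Phi(x)}{1-\rho_x}
\ge\Bsrpt+c_x\,\frac{1-\rho_{\bar x}+\nu_x/\lambda_x}{1-\rho_x}.
\]
The coefficient of $c_x$ is positive because $\rho_{\bar x}\le\rho<1$. Now $c_x>\gamma_x\ge0$ and $J_x\le x^2$ give \eqref{eq:cmp2}.

If $\lambda_x=0$, then $D_x(t)=t/k$ and $L_x=k\lambda x^2/2$. This equals $\Binf$ and $\Bsep$, and exceeds the other two terms.

Finally, $\int_0^\infty\min\{s,x\}^2x^{-2}\,dx=2s$. By Lemma~\ref{lem:marginal}, the FBQ bound is thus at most $2k\E[S]/(1-\rho)$. Its integrand is never smaller than that of the ISQ-Recycling bound, and is strictly larger on a half-line.
\end{proof}

\section{Computing the Bound in the M/G/2}\label{sec:two}

Let $k=2$. While a given job is active, the rest of the FBQ-2 behaves as a single-server queue of speed $1/2$. We first collect some facts about that queue.

\subsection{The slow queue}
The \emph{slow queue} has one server of speed $1/2$ and is fed by $\cS$. It need not be stable. Let $p(a,w)$ be the probability that it is empty at time $2a$, given initial work $w$. Tak\'acs's formula \cite{Takacs}, in our units, states that for $a>0$,
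\begin{equation}\label{eq:takacs}
p(a,w)=\E\Bigl[\Bigl(1-\frac{A(2a)}a\Bigr)\mathbf 1\{A(2a)+w\le a\}\Bigr].
\end{equation}
Let $I(a)=\max_{u\le2a}(u/2-A(u))$. This is the capacity that the slow queue, started empty, leaves unused by time $2a$. It is nondecreasing, and $I(a)\le a$. Below, $V$, $S_x$ and the process $I$ are independent.

\begin{lemma}\label{lem:slow}
\begin{enumerate}
\item[(a)] $\E[p(a,V+y)]\le(1-\rho_x)\,\P(I(a)\ge y)$ for all $a>0$ and $y\ge0$.
\item[(b)] $1-p(a,0)=2\lambda_x\E[\min\{I(a),S_x\}]$ for almost every $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\xi$ be the first time that $u/2-A(u)$ reaches $y$. Started from $V+y$, the slow queue is nonempty before $\xi$ and has work $V$ at $\xi$. From then on, its work is at least that of a speed-one queue started from $V$ with the same arrivals. Given $\xi$, that queue is stationary, so it is empty at any given later time with probability $1-\rho_x$. Finally, $\{\xi\le2a\}=\{I(a)\ge y\}$.

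(b) Start the slow queue empty and serve it by preemptive last-come first-served. A job of size $s$ that arrived $2a'$ time units ago has remaining size distributed as $(s-I(a'))^+$. Computing the mean work at time $2a$ in two ways gives
\[
2\lambda_x\int_0^a\E[(S_x-I(a'))^+]\,da'=2a\rho_x-\int_0^a\bigl(1-p(a',0)\bigr)\,da' .
\]
Differentiate in $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
By \eqref{eq:takacs} and Lemma~\ref{lem:slow}(a) with $y=0$,
\[
\|\cK\|\le\frac\lambda{1-\rho_x}\int_0^x\P(a<S<x)\,\E[p(a,V)]\,da\le\rho_x .
\]

Take $\alpha\in[0,1/b_x]$, and let $Z$ be the stationary work of the $\alpha$-system. Define the measure
\[
\mu(dy)=\E\bigl[(1-\text{speed})\,\mathbf 1\{Z\in dy\}\bigr].
\]
The factor $1-\text{speed}$ is $1$ when $Z=0$, is $1/2$ when $Q=0$ and $n=1$, and is $0$ otherwise. So $\mu$ is supported on $[0,x]$.

For $z>0$, the long-run rate of change of the bounded process $e^{-zZ(t)}$ is zero. Poisson arrivals see time averages, and each insertion takes $Z$ from $0$ to $x$. Hence
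\[
\bigl(z-\lambda_x(1-\E[e^{-zS_x}])\bigr)\E[e^{-zZ}]=z\int e^{-zy}\mu(dy)+\alpha(1-e^{-zx}).
\]
The Pollaczek--Khinchine formula reads $\E[e^{-zV}]=(1-\rho_x)z/(z-\lambda_x(1-\E[e^{-zS_x}]))$. So $Z$ is distributed as an independent sum $V+Y$, where
\begin{equation}\label{eq:Y}
(1-\rho_x)\,\P(Y\in dy)=\mu(dy)+\alpha\,\mathbf 1\{0\le y\le x\}\,dy .
\end{equation}
Letting $z\to0$ confirms that this defines a probability distribution.

We now compute $\mu$ job by job. While job $j$ is active there are no insertions, and $r_j$ falls at rate $1/2$. If $Z>r_j$, then the buffer is nonempty or another job is active, so $Z$ falls at rate one. If $Z=r_j$, then $Z$ falls at rate $1/2$. Thus $Z-r_j$ evolves as the work of the slow queue, started from the work that job $j$ found on arrival. It is zero exactly when $Q=0$ and $j$ is the only active job.

At age $2a$, job $j$ has $r_j=s_j-a$. If it found work $w$, the expected unused capacity while it is active with $r_j>y$ is therefore $\int_0^{(s_j-y)^+}p(a,w)\,da$. Inserted jobs find work zero. Small jobs find the stationary work, independently of their size. So for $0\le y\le x$,
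\begin{equation}\label{eq:mu}
\mu((y,x])=\alpha\int_0^{x-y}p(a,0)\,da+\lambda\int_0^{x-y}\P(a+y<S<x)\,\E[p(a,V+Y)]\,da .
\end{equation}

Substitute \eqref{eq:takacs} and \eqref{eq:mu} into \eqref{eq:Y}. This shows that the distribution function of $Y$ solves \eqref{eq:fred} with $\alpha$ in place of $\nu_x$. For any real $\alpha$, let $F_\alpha$ be the unique bounded solution of that equation. It is an affine function of $\alpha$. By Lemma~\ref{lem:insert}, for $0\le\alpha\le1/b_x$,
\[
\lambda_x\E[H_x(S_x)]+\alpha H_x(x)=\E[V]+\E[Y]=P_x+\int_0^x\bigl(1-F_\alpha(y)\bigr)\,dy .
\]
The two outer expressions are affine in $\alpha$, so they agree for all $\alpha$. Take $\alpha=\nu_x$.
\end{proof}

\subsection{The length of a busy period}
The same equations give the estimate that we need for tightness at moderate load.

\begin{proposition}\label{prop:busy}
If $k=2$, then $b_x\le2x/(1-\rho_x)$.
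\end{proposition}

\begin{proof}
Take $\alpha=1/b_x$. The $\alpha$-system spends no time empty, so $\mu(\{0\})=0$. By \eqref{eq:mu}, $\mu$ has the bounded density
\[
m(y)=\alpha\,p(x-y,0)+\lambda_x\E\bigl[p(S_x-y,V+Y)\,\mathbf 1\{S_x>y\}\bigr],\qquad0<y<x .
\]
Let $\beta$ be the essential supremum of $m/\alpha$. By \eqref{eq:Y}, $Y$ has a density bounded by $\alpha(1+\beta)/(1-\rho_x)$. With $Y$ independent of $I$, Lemma~\ref{lem:slow}(a) gives
\[
\E[p(a,V+Y)]\le(1-\rho_x)\,\P(Y\le I(a))\le\alpha(1+\beta)\,\E[I(a)].
\]
For $y<s<x$ we have $I(s-y)\le\min\{I(x-y),s\}$. By Lemma~\ref{lem:slow}(b), for almost every $y$,
\[
\frac{m(y)}\alpha\le p(x-y,0)+\frac{1+\beta}2\bigl(1-p(x-y,0)\bigr)\le\max\Bigl\{1,\frac{1+\beta}2\Bigr\}.
\]
This forces $\beta\le1$. Taking total masses in \eqref{eq:Y} now gives $1-\rho_x\le2\alpha x$.
\end{proof}

\section{Tightness at Each Threshold}\label{sec:tight}

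The policy below serves large jobs with spare capacity and holds them at remaining size exactly $x$, where they are not yet relevant. It releases one only when no relevant job is present.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Suppose $\nu_xb_x<1$. Choose $\alpha$ with $\nu_x<\alpha<1/b_x$ and $\rho+(\alpha-\nu_x)x<1$. Schedule the input of the $\alpha$-system by the wrap-around policy, relabeling the servers uniformly at random in each cycle. By symmetry and renewal reward, this leaves each server free for a long-run fraction $1-\rho_x-\alpha x$ of the time.

Send each large job to a uniformly random server. In its free time, that server works on its large jobs in order of arrival. When a job's remaining size reaches $x$, move it to a common pool. At each insertion time of the $\alpha$-system, take a job from the pool to play the inserted job. If the pool is empty, use a dummy job, whose service is idle time.

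Every relevant job belongs to the $\alpha$-system. By Proposition~\ref{prop:work} and Lemma~\ref{lem:insert},
\begin{equation}\label{eq:upper}
\E[W_x]\le\lambda_x\E[H_x(S_x)]+\alpha H_x(x)=L_x+(\alpha-\nu_x)H_x(x).
\end{equation}

To check stability, recall that the content of a queue is the reflection of its cumulative input minus its cumulative capacity. The content is $o(t)$ if both have long-run rates and the capacity rate is the larger. At each server, the work needed to bring large jobs down to size $x$ arrives at rate $(\rho-\rho_{\bar x})/k$. The free capacity has rate $(1-\rho_x-\alpha x)/k$, which is larger by the choice of $\alpha$. So the backlog is almost surely $o(t)$.

It follows that, for any $\epsilon>0$ and all large $t$, every large job that arrived before $(1-\epsilon)t$ has reached the pool by time $t$. Jobs thus enter the pool at rate $\nu_x<\alpha$, and the pool also has size $o(t)$. The $\alpha$-system is regenerative with finite mean cycle length, so it holds $o(t)$ jobs. Hence $N(t)/t\to0$ almost surely. Since $N(t)$ is at most the Poisson number of arrivals, the convergence also holds in mean, and the policy is stable.

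Letting $\alpha\downarrow\nu_x$ in \eqref{eq:upper} and using Theorem~\ref{thm:main} proves \eqref{eq:tight}.

We turn to the sufficient conditions. A nonempty FBQ-$k$ has speed at least $1/k$. If $k\rho_{\bar x}<1$, then $b_x\le kx/(1-k\rho_x)$, and so $\nu_xb_x<1$. This covers case (a). If $k=2$ and $\rho_x+2\nu_xx<1$, then Proposition~\ref{prop:busy} gives $\nu_xb_x<1$.

For case (c), first let $S$ be exponential and put $y=x/\E[S]$. Then
\[
\rho_x+2\nu_xx=\rho\bigl(1+(y-1)e^{-y}\bigr)\le\rho\,(1+e^{-2}).
\]
For fixed $\lambda$, both $\rho_x+2\nu_xx$ and $\rho$ are linear in the size distribution. So the inequality extends to mixtures of exponentials.

For case (b), let $S=d$. If $x>d$, then $\nu_x=0$ and the condition holds. If $x\le d$, use first-come first-served, which is stable. No waiting job is relevant, and each job contributes area $kx^2/2$ while in service. So $\E[W_x]=k\lambda x^2/2=L_x$.
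\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the bounds in the M/D/2 queue with $S=1$, where no simulation is needed. Here $\lambda=\rho$, and the service time is $2$.

For $x\le1$ we have $L_x=\rho x^2$. For $x>1$ we have $\nu_x=0$, so the solution of \eqref{eq:fred} is the distribution function of $Y$, and $Y\le1$. For $a<1$, the event $A(2a)\le a$ means that no job has arrived. Also $\P(V\le w)=(1-\rho)e^{\rho w}$ for $0\le w\le1$. With $\psi(a)=\E[e^{-\rho Y}\mathbf 1\{Y\le a\}]$, equation \eqref{eq:fred} becomes
\[
\P(Y>y)=\rho\int_0^{1-y}e^{-\rho a}\psi(a)\,da,\qquad0\le y\le1 .
\]
Differentiating gives $\psi'(y)=\omega\,\psi(1-y)$, where $\omega=\rho e^{-\rho}$. Hence $\psi''=-\omega^2\psi$ and $\psi'(\frac12)=\omega\psi(\frac12)$. So $\psi(y)$ is proportional to $\sin(\frac\pi4+\omega(y-\frac12))$. The variable $Y$ has an atom $\psi(0)$ at zero and density $e^{\rho y}\psi'(y)$ on $(0,1)$. The FBQ bound is therefore
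\begin{equation}\label{eq:md2}
\E[T]\ge1+\frac1{2(1-\rho)}+\frac c\rho,\qquad
c=\frac{\omega\int_0^1ye^{\rho y}\cos\bigl(\frac\pi4+\omega(y-\frac12)\bigr)\,dy}
{\sin\bigl(\frac\pi4-\frac\omega2\bigr)+\omega\int_0^1e^{\rho y}\cos\bigl(\frac\pi4+\omega(y-\frac12)\bigr)\,dy}.
\end{equation}

The ISQ-Recycling bound is the larger of $2$ and the same expression with $c$ replaced by
\[
\gamma=\frac{1-(1-e^{-2\rho})/(2\rho)}{3-e^{-2\rho}} .
\]
With equal sizes, SRPT-2 is first-come first-served. By Crommelin's formula \cite{Crommelin}, its mean response time is the expression in \eqref{eq:md2} with $c$ replaced by $1/(1+\zeta)-1/2$, where $\zeta\in(0,1)$ solves $\zeta=e^{-\rho(1+\zeta)}$.

Table~\ref{tab} evaluates these formulas. Its last column is the Uncertainty Improvement Ratio (UIR) of \cite{WG}, here the fraction of the gap between the ISQ-Recycling bound and SRPT-2 that the FBQ bound removes.

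\begin{table}[htbp]
\centering
\begin{tabular}{c|ccc|c}
$\rho$&ISQ-Recycling bound&FBQ bound&SRPT-2&UIR\\\hline
0.2&0.0023&0.0396&0.0485&80.7\%\\
0.4&0.1388&0.1849&0.2066&68.0\%\\
0.6&0.5079&0.5540&0.5861&59.0\%\\
0.8&1.7239&1.7673&1.8066&52.5\%
\end{tabular}
\medskip
\caption{Mean waiting time $\E[T]-2$ in the M/D/2 queue with unit sizes.}\label{tab}
\end{table}

As $\rho\to0$, the same formulas give a waiting time bound of $\frac{11}{12}\rho^2+O(\rho^3)$, against $\frac43\rho^2+O(\rho^3)$ for SRPT-2. The ISQ-Recycling bound on the waiting time is zero for all sufficiently small $\rho$.

\section{Conclusion}

The FBQ bound strictly improves the main theorem of \cite{WG} for every $k\ge2$, every size distribution and every load below one. Under the conditions of Theorem~\ref{thm:tight}, it also determines the infimum of the mean relevant work.

Three questions remain open. We do not know that infimum in general when $\nu_xb_x\ge1$. For $k\ge3$ we have the probabilistic formula \eqref{eq:H} and the explicit relaxation of Theorem~\ref{thm:compare}, but no analogue of the equation \eqref{eq:fred}. Finally, where our bound is exact at every threshold, a better bound on $\E[T]$ must use the fact that one policy has to serve all thresholds at once.

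\end{document}
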